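# How much can the choice of data improve SGLD with discontinuous updating? Sharp pathwise rates for portfolio CVaR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sabanis and Zhang minimize the CVaR of a portfolio by stochastic gradient Langevin dynamics (SGLD), with a stochastic gradient that contains an indicator function. Their analysis rests on pathwise estimates of order $\lambda^{1/2}$ in the stepsize $\lambda$, for i.i.d. data. We determine how far this order can be raised by choosing the data stream. The error is the maximal distance, over a fixed horizon and at a fixed temperature, from the exact-gradient algorithm driven by the same Gaussian noise. A stream is any sequence independent of that noise.

Under their continuity-in-average condition, if the density of the losses is bounded below on some ball, no stream has an error of smaller order than $\lambda^{2/3}$. If the density has bounded derivatives and finite moments of all orders, then $\lambda^{2/3}$ is attained, for any number $m$ of assets. For densities on the unit cube that are only known to lie between $1/2$ and $2$, and streams in that cube, the optimal worst-case exponent of the root mean square error is $\frac12+\frac1{2m+4}$.

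## 1 Introduction

This article studies the error that the data cause in a Langevin algorithm for the problem
$$
\text{minimize}\quad V(z):=\theta+\frac{1}{1-q}\,\mathbb E\big[(\langle g(w),X\rangle-\theta)_+\big]+\gamma|z|^2,\qquad z=(\theta,w)\in\mathbb R\times\mathbb R^m. \tag{1}
$$
Here $X$ is the vector of losses of $m$ assets, $g_i(w)=e^{w_i}/\sum_je^{w_j}$ are the portfolio weights, $q\in(0,1)$ is the confidence level and $\gamma>0$. Put $d=m+1$. The stochastic gradient is $H=F+G$, where
$$
F(z)=2\gamma z+(1,0,\dots,0),\qquad G(z,x)=\frac{a(w,x)\,I(z,x)}{1-q},\qquad I(z,x)=\mathbb 1_{\{\langle g(w),x\rangle\ge\theta\}},
$$
and $a(w,x)\in\mathbb R^d$ has entries $-1$ and $g_i(w)(x_i-\langle g(w),x\rangle)$, $i\le m$. Sabanis and Zhang [16] solve (1) by the SGLD algorithm
$$
z_{k+1}=z_k-\lambda H(z_k,X_{k+1})+\sqrt{2\lambda/\beta}\;\xi_{k+1}, \tag{2}
$$
where $\lambda$ is the stepsize, $\beta$ is the inverse temperature and the $\xi_k$ are independent standard Gaussian vectors. Replacing $H$ by $h(z):=\mathbb E[H(z,X)]$ gives the Langevin Monte Carlo (LMC) algorithm
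$$
\dot z_{k+1}=\dot z_k-\lambda h(\dot z_k)+\sqrt{2\lambda/\beta}\;\xi_{k+1},\qquad \dot z_0=z_0. \tag{3}
$$
This is the Euler scheme for $dZ_t=-h(Z_t)\,dt+\sqrt{2/\beta}\,dW_t$.

The Wasserstein and excess risk bounds of [16] come from running (2) with the same Gaussian noise as $Z$ or as (3). For i.i.d. data, the resulting error is bounded by a multiple of $\lambda^{1/2}$; see the proofs of Lemmas 4 and 11 there. The jump of $H$ is handled by a continuity-in-average condition that goes back to [5]. Ding, Sabanis and Zhang [7] recently removed the density assumptions and obtained the rate $1/4$ in Wasserstein-2 distance. For Lipschitz gradients, the rate $1/2$ in Wasserstein-1 distance is known to hold with dependent data [6]. Dependent data also appear in the quantile experiment of [16].

Dependence can also be introduced deliberately, to make errors cancel. Examples are low-discrepancy innovations in stochastic approximation [10], balanced orderings for SGD [12], and random reshuffling for SGLD [17]. The last two analyses require Lipschitz gradients. We are not aware of a lower bound for (2) that holds for all streams, or of a stream proved to beat the pathwise order $1/2$.

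We give three results on the distance between (2) and (3). They hold for a fixed horizon and temperature, and for streams independent of the Gaussian noise.

1. Under continuity in average, and for a density bounded below on some ball, every stream has an error of at least $c\lambda^{2/3}$ with probability bounded away from zero (Theorem 1).
2. If the density has bounded derivatives and finite moments of all orders, the order $2/3$ is attained for every $m$ (Theorem 2).
3. For densities between $1/2$ and $2$ on $[0,1]^m$, the order $\frac12+\frac1{2m+4}$ is attained in root mean square (Theorem 3). For one such density, no stream in the cube has a better exponent (Theorem 4). So under the assumptions of [16] on the losses, such streams cannot improve the exponent $1/2$ uniformly in $m$.

The exponent $2/3$ arises as follows. Over $K$ steps, (2) adds up indicators, which gives an integer. Algorithm (3) adds up probabilities, whose sum fluctuates by about $K\sqrt{\lambda K}$. For $K=\lambda^{-1/3}$ the two sums therefore differ by a random amount of order one. The stream cannot observe these differences, so they accumulate like a random walk, to the size $\lambda(\lambda K)^{-1/2}=\lambda^{2/3}$.

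The lower bounds concern paths, and we make no claim about the distance between laws at a fixed time. That distance can be smaller. For strongly convex potentials and mean-square Lipschitz gradient noise with a fourth moment, Paulin and Whalley [15] bound the stationary bias by $C\lambda$.

Several ingredients of the proofs are borrowed.

- Resampling a Brownian path between grid points is the method behind the lower bound of order $3/4$ for SDEs with discontinuous drift in [14]. There the drift is known and the Brownian path is only partly observed.
- Theorem 2 uses stratification along one direction, as in [8], and the smoothing effect of integrating out one variable [9]. It also uses the linear dependence method of vector balancing [2].
- For a static family of half-spaces, $N$ points give the discrepancy $N^{-1/2-1/(2m)}$; see [1, 3]. Theorems 3 and 4 show that diffusive motion of the half-space replaces $m$ by $m+2$. Their proofs use jittered sampling [3] and a metric entropy comparison in the spirit of [13].

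Section 2 states the assumptions and results. Sections 3, 4 and 5 prove the general lower bound, the smooth case and the non-smooth case. Section 6 contains applications, and the Appendix lists the inequalities that we quote.

We end with some notation. We write $\|\cdot\|_p$ for the $L^p$ norm of a random vector, $\nu(\varphi)=\int\varphi\,d\nu$, and $\mathbf 1=(1,\dots,1)\in\mathbb R^m$. The parameters $m,q,\gamma,\beta$, the point $z_0\in\mathbb R^d$ and a horizon $T>0$ are fixed. Constants $c,C>0$ may depend on them and on the law of $X$, and may change from line to line. They never depend on $\lambda$ or on the stream. All statements are for $\lambda$ below a threshold with the same dependence.

## 2 Main results

A *data stream* is any sequence $(X_k)_{k\ge1}$ of $\mathbb R^m$-valued random vectors that is independent of $(\xi_k)$. It may be deterministic, it may depend on $\lambda$ and on all other parameters, and its terms need not have the law of $X$. We set
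$$
n=\lfloor T/\lambda\rfloor,\qquad \Delta=\max_{k\le n}|z_k-\dot z_k| .
$$

**Assumption 1.** $X$ is integrable and has a density $f$. There is $L>0$ such that $\mathbb E|H(z,X)-H(z',X)|\le L|z-z'|$ for all $z,z'$.

The inequality is Assumption 3 of [16]. It implies that $h$ is $L$-Lipschitz.

**Assumption 2.** $f$ is bounded away from zero on some ball.

**Theorem 1.** *Let Assumptions 1 and 2 hold. There is $c>0$ such that, for every data stream,*
$$
P(\Delta\ge c\lambda^{2/3})\ge c .
$$
*If $f$ is continuous and positive everywhere, then for each $p<1$ there is $c_p>0$ such that $P(\Delta\ge c_p\lambda^{2/3})\ge p$ for all $\lambda\le c_p$ and every data stream.*

**Remark 1.** Both the jump and the independence from $(\xi_k)$ matter. For the continuous gradient $z-x$ and a bounded symmetric law, antithetic pairs give $\Delta\le C\lambda$. For (2) with $m=1$, a sequence that could see $\theta_k$ could take $X_{k+1}=\theta_k\pm1$. It could then keep the partial sums of the indicators within $1$ of the partial sums of the corresponding probabilities, and again $\Delta\le C\lambda$. Both bounds follow from the proof of Lemma 1 below.

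### 2.1 Smooth case

**Assumption 3.** $X$ has finite moments of all orders and a density $f\in C^\infty(\mathbb R^m)$. The density and each of its derivatives are bounded.

**Remark 2.** Assumption 3 implies Assumptions 1 and 2. Every bounded density supported in $[0,1]^m$ satisfies Assumption 1. In both cases, the hypotheses of the non-convex theory of [16] hold for i.i.d. samples of $X$. See Appendix A.1.

**Theorem 2.** *Let Assumption 3 hold. There is a data stream with values in the support of $f$ such that*
$$
\|\Delta\|_2\le C\lambda^{2/3}.
$$

**Corollary 1.** *Let Assumption 3 hold. Then, for any number of assets,*
$$
c\lambda^{2/3}\le\inf_{\text{streams}}\mathbb E[\Delta]\le\inf_{\text{streams}}\|\Delta\|_2\le C\lambda^{2/3}.
$$

### 2.2 Non-smooth case

**Assumption 4.** $f$ vanishes outside $[0,1]^m$, and $1/2\le f\le2$ on $[0,1]^m$.

**Theorem 3.** *Let Assumption 4 hold. There is a data stream, each term of which has density $f$, such that*
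$$
\|\Delta\|_2\le C\lambda^{\frac{m+3}{2m+4}} .
$$

**Theorem 4.** *Let $m\ge2$ and let $s\ge0$ be an integer. Let $f_0$ be a bounded density supported in $[0,1]^m$, with $f_0\ge1$ on some cube $\mathcal C$. There is $u\in C^s(\mathbb R^m)$, supported in $\mathcal C$, with $\int u=0$ and $\|u\|_{C^s}\le1/2$, such that the following holds for $f=f_0+u$. For each $\varepsilon>0$, all sufficiently small $\lambda$ with $1/\lambda\in\mathbb N$, and every data stream with values in $[0,1]^m$,*
$$
\|\Delta\|_2\ge\lambda^{\frac{m+3+2s}{2m+4}+\varepsilon}.
$$

**Remark 3.** Taking $f_0$ uniform and $s=0$ shows that the exponent in Theorem 3 is optimal for $m\ge2$. For $m=1$ it is optimal by Theorem 1. Taking $f_0\in C^\infty(\mathbb R^m)$ shows that the conclusion of Theorem 2 fails for some compactly supported $C^s$ density whenever $s<(m-1)/6$.

## 3 Proofs of the main results: the general lower bound

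### 3.1 Further notation and an auxiliary process

Let $\bar G(z)=\mathbb E[G(z,X)]$, so that $H-h=G-\bar G$. The Gaussian chain
$$
\bar z_{k+1}=\bar z_k-\lambda F(\bar z_k)+\sqrt{2\lambda/\beta}\;\xi_{k+1},\qquad\bar z_0=z_0, \tag{4}
$$
is independent of the stream. For $p<\infty$ and $j,k\le n$ it satisfies
$$
\Big\|\max_{k\le n}|\bar z_k|\Big\|_p\le C_p,\qquad \|\bar z_j-\bar z_k\|_p\le C_p\sqrt{\lambda|j-k|}. \tag{5}
$$
Define the residuals
$$
R_k=\lambda\sum_{j<k}\big(G(z_j,X_{j+1})-\bar G(z_j)\big),\qquad R^*=\max_{k\le n}|R_k|.
$$
Let $\bar R_k$ and $\bar R^*$ be the same quantities with $\bar z_j$ in place of $z_j$.

### 3.2 Preliminary estimates

**Lemma 1.** *Let Assumption 1 hold. Then $(1+LT)^{-1}R^*\le\Delta\le e^{LT}R^*$.*

*Proof.* We have $z_k-\dot z_k=-\lambda\sum_{j<k}(h(z_j)-h(\dot z_j))-R_k$. The first inequality follows since $h$ is $L$-Lipschitz. The second is Grönwall's lemma. ∎

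The next two lemmas are used in Sections 4 to 6.

**Lemma 2.** *Suppose that $\sup_z|G(z,X_k)|\le M_k$ almost surely, for numbers $M_k$ with $\lambda\sum_{k\le n}M_k^2\le C_0$. Then, for $1\le p<p'<\infty$,*
$$
\|R^*\|_p\le C\|\bar R^*\|_{p'},\qquad \|\bar R^*\|_p\le C\|R^*\|_{p'},
$$
*where $C$ depends only on $p,p',\beta,C_0$.*

*Proof.* Put $G_k=G(\bar z_k,X_{k+1})$. The joint law of the stream and $(z_k)_{k\le n}$ has the density
$$
\Lambda=\exp\Big(-\sqrt{\beta\lambda/2}\sum_{k<n}\langle G_k,\xi_{k+1}\rangle-\frac{\beta\lambda}4\sum_{k<n}|G_k|^2\Big)
$$
with respect to the joint law of the stream and $(\bar z_k)_{k\le n}$. Successive conditioning gives $\mathbb E\Lambda^t\le\exp(\beta|t^2-t|C_0/4)$ for all real $t$. Since $R^*$ and $\bar R^*$ are the same functional of stream and path, Hölder's inequality gives both bounds. ∎

Let $\nu=K^{-1}\sum_{i\le K}\nu_i$, where the *strata* $\nu_i$ are probability measures. Draw independent points $x_i\sim\nu_i$ and an independent uniform permutation $\pi$. We call $(x_{\pi(1)},\dots,x_{\pi(K)})$ a *shuffled block* for $\nu$. Each of its terms has law $\nu$.

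**Lemma 3.** *Let $\varphi_1,\dots,\varphi_K$ be $\mathbb R^d$-valued functions bounded by $M$, and let $D=\sum_{j}(\varphi_j(x_{\pi(j)})-\nu(\varphi_j))$. Then $\mathbb ED=0$ and, for $p\ge2$,*
$$
\|D\|_p^2\le C_p\Big(M^2+M\sum_j\nu(|\varphi_j-\varphi_1|)+\max_j\sum_i\nu_i\big(|\varphi_j-\nu_i(\varphi_j)|^2\big)\Big).
$$

*Proof.* We may assume that the functions are scalar and that $M=1$. Put
$$
\alpha_{ji}=\varphi_j(x_i)-\varphi_1(x_i),\qquad S=\sum_j\alpha_{j\pi(j)},\qquad S_j=\sum_i(\varphi_j(x_i)-\nu_i(\varphi_j)).
$$
Then
$$
D=\big(S-\mathbb E[S\mid x_1,\dots,x_K]\big)+K^{-1}\sum_jS_j .
$$
By Rosenthal's inequality, $\|S_j\|_p^2\le C_p(1+\sum_i\operatorname{Var}_{\nu_i}\varphi_j)$.

By inequality (A) of the Appendix, the squared $L^p$ norm of the first term is at most $C_p\|1+v\|_{p/2}$, where
$$
v=K^{-1}\sum_{i,j}\alpha_{ji}^2\le2K^{-1}\sum_j\sum_i|\alpha_{ji}|.
$$
For each $j$, the inner sum has independent terms in $[0,2]$ and mean $K\nu(|\varphi_j-\varphi_1|)$. Its $L^{p/2}$ norm is therefore at most $C_p(1+K\nu(|\varphi_j-\varphi_1|))$. ∎

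We apply Lemma 3 conditionally on $\bar z$, to streams made of independent shuffled blocks. The functions are $G(\bar z_k,\cdot)$, with $k$ running through a block. The block sums $D_b$ are then conditionally independent and centred. The inequalities of Doob, Burkholder and Minkowski give
$$
\Big\|\max_{b'}\Big|\sum_{b\le b'}D_b\Big|\Big\|_4^2\le C\sum_b\|D_b\|_4^2 . \tag{6}
$$

### 3.3 Proof of Theorem 1

By conditioning, we may assume that the stream is a deterministic sequence $(x_k)$. The function $\Pi(z)=\mathbb E[I(z,X)]$ is Lipschitz by Assumption 1.

Let $x^\circ$ be the centre of the ball in Assumption 2, and let $z^\circ=(\langle g(w_0),x^\circ\rangle,w_0)$. For $z$ near $z^\circ$, the hyperplane $\langle g(w),x\rangle=\theta$ passes near $x^\circ$. Hence there is a ball $O$ with centre $z^\circ$ and some radius $3\varrho$ on which
$$
c(\theta'-\theta)\le\Pi(\theta,w)-\Pi(\theta',w)\le C(\theta'-\theta)\qquad\text{for }\theta<\theta'. \tag{7}
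$$
If $f$ is continuous and positive, we take $x^\circ=\theta_0\mathbf 1$, so that $z^\circ=z_0$.

Fix $0\le t_1<t_2\le T$. Let $\mathcal O$ be the event that $|\dot z_k-z^\circ|<\varrho$ whenever $t_1\le k\lambda\le t_2$. We show that, for each small $\varepsilon>0$,
$$
P(\Delta\le\varepsilon\lambda^{2/3},\ \mathcal O)\le C\varepsilon+o(1)\qquad\text{as }\lambda\to0. \tag{8}
$$
Here $C$ does not depend on $\varepsilon$, and every $o(1)$ is uniform over streams.

*Step 1: truncation.* Let $K=\lceil\lambda^{-1/3}\rceil$ and $\kappa=1/(4\sqrt\beta)$. Let $\tilde z$ follow (2) with $H$ replaced by $H\mathbb 1_{\{|H|\le\kappa\lambda^{-1/3}\}}$. It is a time-inhomogeneous Markov chain.

Take $\varepsilon\le\kappa/4$. On the event $\{\Delta\le\varepsilon\lambda^{2/3}\}$, subtracting (3) from (2) gives
$$
|H(z_k,x_{k+1})|\le2\varepsilon\lambda^{-1/3}+|h(\dot z_k)|,\qquad k<n.
$$
Moreover, $\max_{k\le n}|h(\dot z_k)|\le\kappa\lambda^{-1/3}/2$ with probability $1-o(1)$. So on the event in (8), outside a set of probability $o(1)$, we have $\tilde z_k=z_k$ for all $k\le n$. By Lemma 1 we then also have
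$$
\Big|\sum_{k<n}\big(I(\tilde z_k,x_{k+1})-\Pi(\tilde z_k)\big)\Big|\le C\varepsilon\lambda^{-1/3}. \tag{9}
$$

Consider $K$ steps of $\tilde z$ from any point. Their relative entropy with respect to the driftless Gaussian walk is at most $K\beta\lambda^{1/3}\kappa^2/4\le\beta\kappa^2/2$. By Pinsker's inequality, the two laws are within $1/8$ in total variation.

*Step 2: one block.* Split the sum in (9) into sums $D_b$ over $bK\le k<(b+1)K$ and a final remainder. Let $\mathcal E$ be generated by the points $\tilde z_{bK}$ with $bK\le n$. Given $\mathcal E$, these sums are independent, and the law of $D_b$ depends only on the two endpoints of its block. For $\eta\in(0,1/4)$ put
$$
Q_b=\sup_{u\in\mathbb Q}P(u<D_b<u+2\eta\mid\mathcal E),\qquad\chi_b=\mathbb 1_{\{|\tilde z_{bK}-z^\circ|\le2\varrho\}} .
$$
We claim that, for a small constant $\eta$,
$$
\mathbb E[Q_b\mid\tilde z_0,\dots,\tilde z_{bK}]\le1/2\qquad\text{on }\{\chi_b=1\}. \tag{10}
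$$

Fix the starting point of the block. As the supremum is over a countable set, it suffices to bound $P(u<D_b<u+2\eta)$ when $u$ is a measurable function of the final point. The indicators add up to an integer, so this event implies
$$
A\in-u+\mathbb Z+(-2\eta,0),\qquad\text{where }A=\sum_{bK\le k<(b+1)K}\Pi(\tilde z_k). \tag{11}
$$
At a cost of $1/8$ in probability, we replace the chain in this block by the driftless walk.

Consider the $K$ standard Gaussian variables that drive the $\theta$-coordinate of the walk. Let $\zeta$ be their component along the unit vector proportional to $(K+1-2i)_{i\le K}$. Condition on all orthogonal components and on the $w$-coordinates. Then $\zeta$ remains standard Gaussian, and the $\theta$-coordinate after $j$ steps is a constant plus $\ell_j\zeta$, where
$$
\ell_j=\sqrt{\frac{2\lambda}\beta}\,\frac{j(K-j)}{\sqrt{(K^3-K)/3}}\ge0,\qquad \sum_{j<K}\ell_j=\sqrt{\frac{\lambda(K^3-K)}{6\beta}}\in[c,C].
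$$
Since $\ell_K=0$, the value of $u$ does not depend on $\zeta$.

The walk stays in $O$ with probability $1-o(1)$, and the values of $\zeta$ for which it does so form an interval. On this interval, (7) shows that $\zeta\mapsto A$ is decreasing, with slopes between $-C$ and $-c$. So (11) confines $\zeta$ to intervals of length at most $C\eta$, separated by gaps of length at least $c$. Their Gaussian measure is at most $C\eta$. The total bound is $1/8+C\eta+o(1)$, which proves (10).

*Step 3: all blocks.* On the event in (8), when $\tilde z=z$, we have $\sum_b\chi_b\ge c\lambda^{-2/3}$. The sum
$$
\sum_b\chi_b\big(Q_b-\mathbb E[Q_b\mid\tilde z_0,\dots,\tilde z_{bK}]\big)
$$
is a martingale with variance at most $n/K\le C\lambda^{-2/3}$. By (10) and Chebyshev's inequality, outside a further set of probability $o(1)$,
$$
\sum_b(1-Q_b)\ge c\lambda^{-2/3}. \tag{12}
$$
The event (12) belongs to $\mathcal E$. Also, $Q_b$ bounds the conditional probability that $D_b$ lies in any closed interval of length $\eta$. On (12), the Kolmogorov–Rogozin inequality (B) therefore bounds the conditional probability of (9) by $C\varepsilon\lambda^{-1/3}/(\eta\lambda^{-1/3})$. This proves (8).

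*Step 4: conclusion.* The Euler scheme (3) converges to $Z$ uniformly in probability, so
$$
\liminf_{\lambda\to0}P(\mathcal O)\ge P\big(|Z_t-z^\circ|<\varrho\text{ for all }t\in[t_1,t_2]\big).
$$
For $[t_1,t_2]=[T/2,T]$ the right-hand side is positive, because the law of $Z$ is equivalent to that of $z_0+\sqrt{2/\beta}\,W$. If $z^\circ=z_0$ and $t_1=0$, it tends to $1$ as $t_2\to0$. Choosing first the interval and then $\varepsilon$ in (8) gives both assertions. ∎

## 4 Proofs of the main results: smooth case

Since the weights sum to one, adding the same amount to all losses shifts every portfolio loss by that amount. We stratify along this direction. We then choose the other $m-1$ coordinates so that the accumulated error of what remains stays bounded.

### 4.1 Preliminary estimates

Write $X=Y+S\mathbf 1$, where $S$ is the last coordinate of $X$. We regard $Y$, whose last coordinate is zero, as a vector in $\mathbb R^{m-1}$. It has density $f_Y(y)=\int f(y+t\mathbf 1)\,dt$. If $m=1$, then $Y=0$ and $f_Y=1$.

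For $0<f_Y(y)<\infty$, let $\nu_y$ be the law of $X$ given $Y=y$, and let $f_y(t)=f(y+t\mathbf 1)/f_Y(y)$. We have
$$
G(z,y+t\mathbf 1)=\frac{a(w,y)}{1-q}\,\mathbb 1_{\{t\ge\theta-\langle g(w),y\rangle\}}. \tag{13}
$$
Put $G_y(z)=\nu_y(G(z,\cdot))$, $r=8d+2$ and
$$
B(y)=(1+|y|)^{r+1}\Big(1+\sum_{j<r}\sup|f_y^{(j)}|\Big).
$$

**Lemma 4.** *Let Assumption 3 hold. Then $\mathbb E[B(Y)^4]<\infty$ and, for $|\alpha|\le r$,*
$$
|\partial^\alpha G_y(z)|\le CB(y),\qquad(1+|y|)\,\nu_y\big(|G(z,\cdot)-G(z',\cdot)|\big)\le CB(y)|z-z'|.
$$

*Proof.* Each derivative in $w$ of $a(w,y)$ or of $\langle g(w),y\rangle$, including the one of order zero, is bounded by $C(1+|y|)$. Both inequalities now follow from (13).

We have $\int f_y=1$ and $\sup|f_y^{(8r)}|\le C/f_Y(y)$. For $j<r$, the Gagliardo–Nirenberg inequality on $\mathbb R$ gives
$$
\sup|f_y^{(j)}|\le Cf_Y(y)^{-(j+1)/(8r+1)}\le C\big(1+f_Y(y)^{-1/8}\big).
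$$
Hence $\mathbb E[B(Y)^4]\le C\int(1+|y|)^{4r+4}(f_Y+f_Y^{1/2})\,dy$. This is finite by the Cauchy–Schwarz inequality, since $Y$ has all moments. ∎

For functions on $\mathbb R^d$ we use the norm
$$
\|\Psi\|_*=\max_{|\alpha|\le2}\,\sup_z\,(1+|z|)^{-8d}|\partial^\alpha\Psi(z)| .
$$

**Lemma 5.** *Let Assumption 3 hold. Let $\mu$ be a probability measure on a set $E$ on which $B\le B_0$, and let $G_\mu=\int G_y\,\mu(dy)$. For each integer $J\ge0$ there is a function $y:[0,2^J)\to E$ such that:*

*(i) it takes at most $C2^{J/2}$ values;*

*(ii) it is constant on each member of a partition into at most $C2^J$ intervals of length at most $1$;*

*(iii) $\big\|\int_0^t(G_{y(s)}-G_\mu)\,ds\big\|_*\le CB_0$ for all $t\le2^J$.*

*The constant $C$ does not depend on $\mu$, $B_0$ or $J$.*

*Proof.* Let $\varepsilon_j=2^{-j/(4d)}$ and $\Gamma_j=\{z\in\varepsilon_j\mathbb Z^d:|z|\le1/\varepsilon_j\}$. Let $\mathcal F_j$ consist of the constant $1$ and the components of the maps $y\mapsto\partial^\alpha G_y(z)$, for $|\alpha|<r$ and $z\in\Gamma_0\cup\dots\cup\Gamma_j$. It has $n_j\le C2^{j/2}$ members.

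Call a finitely supported positive measure $\omega$ on $E$ a *rule of level $j$* if $\omega(\varphi)=2^j\mu(\varphi)$ for all $\varphi\in\mathcal F_j$. For such a rule, consider $\Psi=\int(G_y-G_\mu)\,\omega(dy)$. Its derivatives up to order $r$ are bounded by $CB_02^j$, and those of order less than $r$ vanish on $\Gamma_j$. We use Taylor's formula where $|z|\le1/\varepsilon_j$, and the weight in the norm elsewhere. This gives
$$
\|\Psi\|_*\le CB_02^j\varepsilon_j^{8d}=CB_02^{-j}. \tag{14}
$$

The mean of a bounded random vector lies in the convex hull of its range. By Carathéodory's theorem, there is therefore a rule of level $J$ with at most $n_J+1$ atoms.

Let $\omega=\sum_i\omega_i\delta_{y_i}$ be a rule of level $j\ge1$. Consider the polytope of vectors $(t_i)$ with entries in $[0,1]$ such that
$$
\sum_it_i\omega_i\varphi(y_i)=\tfrac12\,\omega(\varphi)\qquad\text{for all }\varphi\in\mathcal F_{j-1}.
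$$
It contains $(\frac12,\dots,\frac12)$, and each of its vertices has at most $n_{j-1}$ entries in $(0,1)$. So $\omega$ is a sum of two rules of level $j-1$ that share at most $n_{j-1}$ atoms.

Splitting repeatedly, we obtain $2^J$ rules of level $0$, each of mass one. Their total number of atoms is at most
$$
n_J+1+\sum_{j=1}^J2^{J-j}n_{j-1}\le C2^J.
$$
Assign these rules to consecutive unit intervals in the order of the binary tree. Give each atom a subinterval whose length is its mass. This defines $y(\cdot)$ and proves (i) and (ii).

Finally, $[0,t)$ is a union of dyadic intervals of distinct integer lengths and part of a unit interval. Summing (14) over the levels gives (iii). ∎

From now on in this section, $K=\lambda^{-1/3}$.

**Lemma 6.** *Let Assumption 3 hold. There are finitely many points $y_b$ and positive integers $K_b$, with $\sum_bK_b\ge n$, such that*
$$
\max_{b'}\Big\|\sum_{b\le b'}K_b(G_{y_b}-\bar G)\Big\|_*\le CK,\qquad K_bB(y_b)\le CK,\qquad\sum_bB(y_b)\le CK^2. \tag{15}
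$$

*Proof.* Let $N$ be a power of two with $2TK^2\le N<4TK^2$. For $l\ge0$, let $E_l=\{2^l\le B<2^{l+1}\}$ and $p_l=P(Y\in E_l)$. By Lemma 4, $\sum_l16^lp_l\le C$.

For each $l$ with $p_l>0$ and $8^l\le N$, apply Lemma 5 to the law of $Y$ given $Y\in E_l$, with $2^J=N/8^l$. To each interval $[s,s')$ of the resulting partition attach its value, the weight $8^lp_l(s'-s)$ and the date $8^ls'$. List the intervals for all $l$ in order of date. Write $y_b$ and $\omega_b$ for their values and weights.

Take an initial segment of the list, with last date $t$. Its intervals from $E_l$ make up a set $[0,s')$ with $|s'-t/8^l|\le1$. By Lemma 5, their contribution to $\sum\omega_bG_{y_b}$ is within $C16^lp_l$ of $t\,\mathbb E[G_Y\mathbb 1_{E_l}(Y)]$ in $\|\cdot\|_*$. Their total weight is within $8^lp_l$ of $tp_l$. Both bounds also hold for the omitted $l$, since then $p_l=0$ or $t<8^l$. Summing over $l$, we get
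$$
\max_{b'}\Big\|\sum_{b\le b'}\omega_b(G_{y_b}-\bar G)\Big\|_*\le C,\qquad\sum_b\omega_b\ge N-C .
$$
The construction also gives $\omega_bB(y_b)\le C$, $B(y_b)\le2N^{1/3}\le CK$, and
$$
\sum_bB(y_b)\le C\sum_l2^lN/8^l\le CN.
$$

It remains to round. Choose integers $K_b\ge0$ as follows: for each value $y$, the partial sums of the $K_b$ with $y_b=y$ are the integer parts of the corresponding partial sums of $K\omega_b$. Then $K_b\le K\omega_b+1$. On any initial segment, rounding changes $\sum K\omega_b(G_{y_b}-\bar G)$ in norm by at most
$$
C\sum_{\text{distinct values }y}B(y)\le C\sum_l2^l(N/8^l)^{1/2}\le C\sqrt N\le CK .
$$
In the same way, $\sum_bK_b\ge K(N-C)-CK\ge n$. Deleting the terms with $K_b=0$ completes the proof. ∎

### 4.2 Proof of Theorem 2

The stream consists of independent shuffled blocks. The $b$-th block has length $K_b$ and is drawn for $\nu_{y_b}$. Its strata are $K_b$ consecutive intervals of equal mass on the line $y_b+\mathbb R\mathbf 1$.

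Let $Y_k=y_b$ when $X_k$ belongs to block $b$, and put $\Psi_k=\lambda\sum_{1\le j\le k}(G_{Y_j}-\bar G)$. These functions are deterministic. The first two bounds in (15) give $\|\Psi_k\|_*\le C\lambda K=C\lambda^{2/3}$. We decompose
$$
\bar R_k=\lambda\sum_{j<k}\big(G(\bar z_j,X_{j+1})-G_{Y_{j+1}}(\bar z_j)\big)+\sum_{j<k}(\Psi_{j+1}-\Psi_j)(\bar z_j). \tag{16}
$$

Consider the first sum. By (13), on the line of block $b$ the function $G(z,\cdot)$ is bounded by $C(1+|y_b|)$, and it is constant on all strata except at most one. Lemmas 3 and 4, together with (5) and $K_b\le CK$, give
$$
\|D_b\|_4^2\le CB(y_b)\big(1+K_b\sqrt{\lambda K_b}\big)\le CB(y_b).
$$
By (6) and (15), the maximum over complete blocks has $L^4$ norm at most $C\lambda K$. An incomplete block contributes at most $C\lambda K_bB(y_b)\le C\lambda K$.

After summation by parts, the second sum in (16) equals
$$
\Psi_k(\bar z_k)-\sum_{j<k}\big(\Psi_{j+1}(\bar z_{j+1})-\Psi_{j+1}(\bar z_j)\big).
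$$
By Taylor's formula, each difference is $\sqrt{2\lambda/\beta}\,\nabla\Psi_{j+1}(\bar z_j)\xi_{j+1}$ plus a remainder bounded by
$$
C\lambda^{2/3}(1+|\bar z_j|+|\bar z_{j+1}|)^{8d}\big(\lambda|F(\bar z_j)|+|\bar z_{j+1}-\bar z_j|^2\big).
$$
The leading terms are martingale differences of $L^4$ norm at most $C\lambda^{2/3}\sqrt\lambda$. By (5), the remainders have $L^4$ norm at most $C\lambda^{2/3}\lambda$, and $\|\max_k|\Psi_k(\bar z_k)|\|_4\le C\lambda^{2/3}$. Burkholder's inequality now gives $\|\bar R^*\|_4\le C\lambda^{2/3}$.

There are at most $CK^2$ blocks, so
$$
\lambda\sum_{k\le n}(1+|Y_k|)^2\le\lambda\sum_bK_bB(y_b)\le C\lambda K^3=C.
$$
Thus Lemma 2 applies. With Lemma 1, it gives $\|\Delta\|_2\le C\|\bar R^*\|_4\le C\lambda^{2/3}$. ∎

Corollary 1 follows from Theorems 1 and 2 and Remark 2.

## 5 Proofs of the main results: non-smooth case

### 5.1 Proof of Theorem 3

Let $\ell=\lceil\lambda^{-1/(m+2)}\rceil$ and $K=\ell^m$, so that $\lambda K\le C\ell^{-2}$. Cut the cube along the first coordinate into $\ell$ slices of equal mass. Cut each slice in the same way along the second coordinate, and so on. This gives $K$ boxes of mass $1/K$, with sides at most $4/\ell$. The stream consists of independent shuffled blocks with these strata.

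On the cube, $G(z,\cdot)$ is bounded, and it is Lipschitz on each side of a hyperplane, uniformly in $z$. The boxes that meet the hyperplane lie in a slab of mass at most $C/\ell$, so there are at most $CK/\ell$ of them. Lemma 3, Assumption 1 and (5) give
$$
\|D_b\|_4^2\le C\big(1+K\sqrt{\lambda K}+K/\ell\big)\le CK/\ell .
$$
By (6), the complete blocks contribute at most $C\lambda^2n/\ell\le C\lambda/\ell$ to $\|\bar R^*\|_4^2$.

For an incomplete block, apply Lemma 3 with the unused functions set to zero and with $p=2m+4$. Its sum has $L^p$ norm at most $C\sqrt K$. There are at most $n$ such sums, so their maximum contributes at most $C\lambda^2n^{2/p}K\le C\lambda/\ell$.

Lemmas 1 and 2 now give $\|\Delta\|_2^2\le C\lambda/\ell\le C\lambda^{(m+3)/(m+2)}$. ∎

### 5.2 Preliminary estimates for the lower bound

Let $m\ge2$. Let $\hat z_0,\dots,\hat z_K$ follow the recursion (4), with $\hat z_0$ uniform on $O=[-2,2]\times[-1,1]^m$. For a functional $\Phi$ of this path, write $[\Phi]=\Phi-\mathbb E[\Phi\mid\hat z_0,\hat z_K]$. For $u\in L^1(\mathbb R^m)$ and $\mathbf x=(x_0,\dots,x_{K-1})\in([0,1]^m)^K$, put
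$$
\Pi_u(z)=\int I(z,x)u(x)\,dx,\qquad A_u=\Big[\sum_{j<K}\Pi_u(\hat z_j)\Big],\qquad A_{\mathbf x}=\Big[\sum_{j<K}I(\hat z_j,x_j)\Big].
$$

Fix a nonzero smooth radial function $\psi$ supported in the unit ball. Let $\varphi$ be the result of applying the Laplacian $m$ times to $\psi$. Given disjoint balls in $[0,1]^m$ with radius $\rho$ and centres $o_i$, set $\varphi_i=\varphi((\cdot-o_i)/\rho)$ and $\psi_i=\psi((\cdot-o_i)/\rho)$.

**Lemma 7.** *There is $c_1>0$ such that the following holds. If $\rho$ is small, $K$ is large and $c_1\rho^2/2\le\lambda K\le c_1\rho^2$, then for all real $t_i$,*
$$
\Big\|\sum_it_iA_{\varphi_i}\Big\|_2^2\le CK^2\rho^{2m+1}\sum_it_i^2,\qquad\|A_{\varphi_i}\|_2^2\ge cK^2\rho^{2m+1}.
$$

*Proof.* The coordinates $\theta$ and $w$ of $\hat z_j$ are independent. The first has a bounded density, and the second has a density bounded by $Ce^{-|w|^2}$. The map from $(w_i-w_m)_{i<m}$ to $(g_i)_{i<m}$ has Jacobian $\prod_{i\le m}g_i$, whose reciprocal grows at most exponentially. Hence $g(w)$ has a bounded density on the simplex, and $g/|g|$ has a bounded density on the sphere.

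Let $u=\sum t_i\varphi_i$ and $v=\sum t_i\psi_i$, with Fourier transforms $\mathcal Fu$ and $\mathcal Fv$. Since $\int u=0$, Plancherel's theorem in $t$ gives
$$
\|\Pi_u(\hat z_j)\|_2^2\le C\int_{S^{m-1}}\int_{\mathbb R}\Big(\int_{\langle e,x\rangle\ge t}u\,dx\Big)^2dt\,de\le C\int_{\mathbb R^m}\frac{|\mathcal Fu(k)|^2}{|k|^{m+1}}\,dk .
$$
We have $|\mathcal Fu(k)|=(\rho|k|)^{2m}|\mathcal Fv(k)|$. Splitting the last integral at $|k|=1/\rho$ bounds it by
$$
C\rho^{m+1}\int(u^2+v^2)\,dx\le C\rho^{2m+1}\sum_it_i^2.
$$
The triangle inequality over $j$ proves the first bound.

For the second bound, note that
$$
\Pi_{\varphi_i}(z)=\rho^m\phi\Big(\frac{\theta-\langle g(w),o_i\rangle}{\rho|g(w)|}\Big),\qquad\phi(t)=\int_{x_1\ge t}\varphi\,dx .
$$
The function $\phi$ is smooth and supported in $[-1,1]$. It is not zero, because $\mathcal F\varphi$ is radial and not zero. So the second derivatives of $\Pi_{\varphi_i}$ are bounded by $C\rho^{m-2}$. Also, $|\nabla\Pi_{\varphi_i}|\ge c\rho^{m-1}$ on a subset of $O$ of measure at least $c\rho$.

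Fix $\hat z_0$ in this subset. The coordinates of the chain are then independent Gaussian autoregressions. In units of $\sqrt{2\lambda/\beta}$, the $k$-th innovation has coefficient $(K-k)(1+O(\lambda K))$ in $\sum_{j<K}\hat z_j$, and coefficient $1+O(\lambda K)$ in $\hat z_K$. Given $\hat z_K$, each coordinate of the sum therefore has variance at least $c\lambda K^3$.

Expanding $\Pi_{\varphi_i}$ to first order at $\hat z_0$, we find that the $L^2$ norm of $A_{\varphi_i}$ given $\hat z_0$ is at least
$$
c\rho^{m-1}K\sqrt{\lambda K}-C\rho^{m-2}K\cdot\lambda K .
$$
For small $c_1$ this is at least $cK\rho^m$. Squaring and integrating over $\hat z_0$ proves the second bound. ∎

### 5.3 Proof of Theorem 4

For each large $l$, choose $M_l\asymp2^{lm}$ disjoint balls of radius $2^{-l}$ in $\mathcal C$. Let $\varphi_{l,i}$ be the corresponding functions from Section 5.2. With independent uniform signs $\sigma_{l,i}$, set
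$$
u=\sum_l\kappa_l\sum_{i\le M_l}\sigma_{l,i}\varphi_{l,i},\qquad\kappa_l=c_2\,l^{-2}2^{-ls}.
$$
The series converges in $C^s$ and $\int u=0$. For small $c_2$ we have $\|u\|_{C^s}\le1/2$. We show that almost every choice of signs works.

Given $\lambda$, choose $\rho=2^{-l}$ with $\rho^{m+2}\asymp\lambda/\log^2(1/\lambda)$, and let $K=\lfloor c_1\rho^2/\lambda\rfloor$. Write $M=M_l$ and $\kappa=\kappa_l$. Then $K\asymp M/\log^2(1/\lambda)$.

*Step 1: reduction to one block.* Condition on the stream and on the points $\bar z_{bK}$. The block sums in the $\theta$-coordinate of $\bar R_n$ are then independent, so their conditional variances add. At least $c/(\lambda K)$ complete blocks start at an index $k$ with $T/2\le k\lambda\le T$. For these $k$, the density of $\bar z_k$ is at least $c$ on $O$. Hence every stream in $[0,1]^m$ satisfies
$$
\|\bar R^*\|_2^2\ge\frac{c\lambda}{K}\,\inf_{\mathbf x}\|A_f-A_{\mathbf x}\|_2^2 . \tag{17}
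$$

*Step 2: no block approximates $f$.* Fix $\mathbf x$ and all signs at levels other than $l$. As a function of $(\sigma_{l,i})_i$, the distance $\|A_f-A_{\mathbf x}\|_2$ is convex. By Lemma 7, its Lipschitz constant is at most $C\kappa K\rho^{m+1/2}$, and its mean square is at least $cM\kappa^2K^2\rho^{2m+1}$.

By Talagrand's inequality (C), its median differs from its root mean square by at most a multiple of the Lipschitz constant. Applying (C) once more, we get
$$
\|A_f-A_{\mathbf x}\|_2\ge c\kappa K\rho^{(m+1)/2} \tag{18}
$$
with probability at least $1-4e^{-cM}$.

The $\theta$-coordinate of $\hat z_j$ has a bounded density and is independent of the $w$-coordinate. So moving each $x_j$ by at most $\delta$ changes $A_{\mathbf x}$ by at most $CK\sqrt\delta$ in $L^2$. Take $\delta$ to be a large fixed power of $\lambda$, and use a $\delta$-net of size $\exp(CK\log(1/\lambda))=e^{o(M)}$. With probability at least $1-e^{-cM}$, (18) then holds for all $\mathbf x$ at once, with a smaller $c$.

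These failure probabilities are summable over $1/\lambda\in\mathbb N$. By the Borel–Cantelli lemma, we may fix signs for which (18) holds for all $\mathbf x$ and all small $\lambda$ of this form.

*Step 3: conclusion.* By (17) and (18),
$$
\|\bar R^*\|_2^2\ge c\lambda K\kappa^2\rho^{m+1}\ge c\kappa^2\rho^{m+3}\ge\lambda^{\frac{m+3+2s}{m+2}}\big(\log(1/\lambda)\big)^{-C}.
$$
For streams in the cube, $G$ is bounded and so $R^*\le C$. For each $p>2$, Lemmas 1 and 2 give
$$
\|\bar R^*\|_2\le C_p\|R^*\|_p\le C_p\|R^*\|_2^{2/p}\le C_p\|\Delta\|_2^{2/p}.
$$
Taking $p$ close to $2$ completes the proof. ∎

## 6 Applications

### 6.1 Quantile and VaR estimation

For $m=1$, the $\theta$-coordinate of (2) is the single-asset VaR algorithm of [16]. After a rescaling of $\lambda$, $\beta$ and $\gamma$, it is also their quantile algorithm. In this case the order $2/3$ needs no smoothness and holds uniformly in time.

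**Corollary 2.** *Let $m=1$ and let Assumption 1 hold. Let the stream consist of independent shuffled blocks for the law of $X$, whose strata are $K=\lceil\lambda^{-1/3}\rceil$ consecutive intervals of equal mass. Then*
$$
\sup_{k\ge0}\|z_k-\dot z_k\|_2\le C\lambda^{2/3}.
$$

*Proof.* Consider a window of $n_0=K\lceil1/(\lambda K)\rceil$ steps, with both algorithms started at a point $z$. The function $G(z',\cdot)$ is bounded, and it is constant on all strata except at most one. The second bound in (5) holds with the constant $C(1+|z|)$. So Lemma 3 gives $\|D_b\|_4^2\le C(1+|z|)$, while an incomplete block contributes at most $C\lambda K$ to $\bar R^*$. By (6) and Lemmas 1 and 2, the mean square error in the window is at most $C(1+|z|)\lambda^{4/3}$.

Since $G$ is bounded and $\gamma>0$, we have $\sup_k\mathbb E|z_k|\le C$. Since $\Pi$ is decreasing, the map $z\mapsto z-\lambda h(z)$ is $(1-2\gamma\lambda)$-Lipschitz when $\lambda L\le1$. Compare both chains with (3) restarted from $z_{in_0}$. For $0\le j\le n_0$ this gives
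$$
\|z_{in_0+j}-\dot z_{in_0+j}\|_2\le(1-2\gamma\lambda)^j\|z_{in_0}-\dot z_{in_0}\|_2+C\lambda^{2/3}.
$$
As $\lambda n_0\ge1$, the result follows by iterating over $i$. ∎

### 6.2 Portfolios of assets

Assumption 3 holds for every non-degenerate Gaussian vector. It also holds for independent normal, logistic and lognormal losses, which are used in the experiments of [16]. For these portfolios, Corollary 1 shows that a pathwise accuracy $\varepsilon$ on $[0,T]$ takes of the order of $\varepsilon^{-3/2}$ steps with the best stream. The estimate for i.i.d. data gives $\varepsilon^{-2}$.

This count leaves out the cost of preparing the stream, which requires knowledge of $f$. The exponent does not depend on $m$, but the constants do. Theorem 2 does not cover the portfolios with Student's $t$ losses in [16], because they lack high moments.

## A Appendix

### A.1 Proof of the claim in Remark 2

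Under Assumption 3, integrating the second inequality of Lemma 4 over the law of $Y$ gives Assumption 1. Assumption 2 holds because $f$ is continuous.

Now let $f$ be bounded and supported in $[0,1]^m$. On the cube, $a(w,x)$ is bounded and Lipschitz in $w$. If $I(z,x)\ne I(z',x)$, then $|\langle g(w),x\rangle-\theta|\le C|z-z'|$. Since $|g(w)|\ge m^{-1/2}$, this slab has probability at most $C|z-z'|$. This proves Assumption 1.

In both cases $F$ is Lipschitz, $|G(z,x)|\le C(1+|x|)$, $X$ has a fourth moment, and $\langle F(z),z\rangle\ge\gamma|z|^2-1/(4\gamma)$. These are the remaining hypotheses of [16, Theorem 1]. ∎

### A.2 Auxiliary results

In the following statements, $C$ is a universal constant.

**(A) Bernstein's inequality for permutations** [4, Chapter 4]. Let $(\alpha_{ji})$ be a real $K\times K$ array and let $\pi$ be a uniform permutation. Put $S=\sum_j\alpha_{j\pi(j)}$ and $v=K^{-1}\sum_{i,j}\alpha_{ji}^2$. Then, for $t>0$,
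$$
P(|S-\mathbb ES|\ge t)\le4\exp\Big(-\frac{t^2}{C(v+t\max_{i,j}|\alpha_{ji}|)}\Big).
$$

**(B) The Kolmogorov–Rogozin inequality** [18]. For a real random variable $D$, let $Q(D;\eta)=\sup_uP(u\le D\le u+\eta)$. If the $D_b$ are independent and $0<\eta\le\ell$, then
$$
Q\Big(\sum_bD_b;\ell\Big)\le\frac{C\ell}{\eta}\Big(\sum_b\big(1-Q(D_b;\eta)\big)\Big)^{-1/2}.
$$

**(C) Talagrand's inequality** [11, Chapter 4]. Let $\Phi:\mathbb R^M\to\mathbb R$ be convex and $1$-Lipschitz, and let $\sigma$ be uniform on $\{-1,1\}^M$. Then, for $t>0$,
$$
P\big(|\Phi(\sigma)-\operatorname{med}\Phi(\sigma)|\ge t\big)\le4e^{-t^2/16}.
$$
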